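\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fM}{\mathcal{M}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fQ}{\mathcal{Q}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\DeclareMathOperator{\dist}{dist}

\title{Stability of Two-Timescale Stochastic Approximations\\ under Controlled Markovian Noise\\ with Applications in Reinforcement Learning}
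\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks when a two-timescale stochastic approximation (SA) stays bounded if its Markovian noise is steered by the iterates, as happens in reinforcement learning (RL) whenever the agent acts on what it has learned.
We show that the ODE criterion of Borkar and Meyn is false in this setting: a linear recursion with a smooth, uniformly mixing kernel and a stable linear mean ODE can diverge.
We then prove a criterion that is valid.
It needs no projection, no continuity or ergodicity of the kernel, and no equilibrium in the fast timescale.
For linear updates under unrestricted control, it is also necessary up to arbitrarily small perturbations.
As the main application, we settle the convergence of Schwartz's R-learning, proposed in 1993, when the average reward is learned slowly.
The algorithm converges in every finite communicating MDP if greediness is tested before the value update, and can fail if it is tested afterwards.
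We also prove that Differential Q-learning converges without visit counts and that Greedy-GQ($\lambda$) is stable under a changing behavior policy.
\end{abstract}

\section{Introduction}

Stochastic approximation (SA, \citet{robbins1951}) updates a vector of parameters by small noisy steps.
In two-timescale SA \citep{borkar1997}, one group of parameters takes much smaller steps than the other.
The usual analysis replaces the noise by its stationary average and studies the resulting ordinary differential equation (ODE).
This is legitimate once the iterates are known to be \emph{stable}, that is, almost surely bounded.
\citet{borkar2000} showed that stability can itself be read off from a rescaled ODE.
Their criterion has been carried to two timescales \citep{lakshminarayanan2017}, to Markovian noise \citep{borkar2025ode,liu2025}, and recently to both at once \citep{mahadevan2026}.

The last result requires the Markov chain to be unaffected by the iterates.
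In reinforcement learning (RL), this means that the behavior policy is fixed.
An agent that explores with an $\epsilon$-greedy or softmax policy generates \emph{controlled} noise, whose kernel depends on the parameters.
General results for controlled noise assume stability \citep{borkar2006,karmakar2018,yaji2020}, enforce it by projection \citep{singh2026}, or demand stable dynamics for every sequence of noise values \citep{ramaswamy2019}.
\citet{borkar2025ode} obtain the ODE criterion in a single timescale for \emph{tamed} kernels, whose Lipschitz constant at $x$ decays like $1/\norm{x}$.
Ordinary softmax and $\epsilon$-greedy policies are not tamed.
To our knowledge, it was not known whether the criterion holds without taming, or what should replace it if it does not.
Table~\ref{tab} compares these works with ours.
We make four contributions:
\begin{enumerate}
\item We show that the ODE criterion fails if the decay $1/\norm{x}$ is relaxed to $1/\norm{x}^{\sigma}$ for any $\sigma<1$ (Theorem~\ref{thm:fail}).
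\item We give a stability criterion for two-timescale SA with controlled noise (Theorem~\ref{thm:stab}) and locate the limit points (Theorem~\ref{thm:conv}). For linear updates under unrestricted control, the criterion is sharp (Theorem~\ref{thm:nec}).
\item We prove that Greedy-GQ($\lambda$) is stable while both of its policies change (Theorem~\ref{thm:gq}).
\item We prove that R-learning and Differential Q-learning converge with ordinary step sizes and adaptive exploration (Theorem~\ref{thm:rl}). We also show that the order of two steps of R-learning decides whether this is true (Theorem~\ref{thm:post}).
\end{enumerate}

\begin{table}[t]
\caption{Representative results on SA with Markovian noise. ``Averaged criterion'' means that the hypotheses on the dynamics involve only long-run averages of the noise.}
\label{tab}
\centering\small
\begin{tabular}{lccccc}
\toprule
& \shortstack{Two\\Timescale} & \shortstack{Stability\\Proved} & \shortstack{Controlled\\Noise} & \shortstack{Untamed\\Kernel} & \shortstack{Averaged\\Criterion}\\
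\midrule
\citet{karmakar2018} & \checkmark & & \checkmark & \checkmark & \checkmark\\
\citet{ramaswamy2019} & & \checkmark & \checkmark & \checkmark & \\
\citet{borkar2025ode} & & \checkmark & \checkmark & & \checkmark\\
\citet{mahadevan2026} & \checkmark & \checkmark & & & \checkmark\\
\textbf{This work} & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Innovation}

A large iterate takes large steps, so an untamed kernel can change completely from one step to the next.
The iterate can then record the current state of the chain, and the chain uses a different kernel in each state.
We therefore \emph{convexify the rows of the kernel} before averaging.
Convexifying the mean field does not suffice.

The resulting dynamics are set-valued and the fast timescale has no equilibrium to track, so the forward arguments of prior work do not apply.
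Instead, we stop at a time when the norm of the iterate sets a record, rescale by that norm, and \emph{look backward}.
The whole past then lies in the unit ball in both timescales.
No bound on one parameter in terms of the other is needed, and stability reduces to ruling out bounded solutions on $(-\infty,0]$.

For R-learning, the new ingredient is a sign property (Lemma~\ref{lem:sign}).
When the estimate of the average reward is too high, every coordinate of the Bellman residual eventually becomes negative, however the visit frequencies vary.

\section{Background}

We study iterates $z_n\doteq(x_n,y_n)\in\R^{d_1}\times\R^{d_2}$ generated by
\begin{equation}\label{eq:sa}
x_{n+1}=x_n+\alpha_nH(z_n,W_{n+1}),\qquad y_{n+1}=y_n+\beta_nG(z_n,W_{n+1}).
\end{equation}
Single-timescale SA is the case $d_2=0$, in which all conditions on $\beta_n$ are dropped.
The noise lives in a closed subset $\fW$ of a Euclidean space, and $(z_n,W_n)$ is adapted to a filtration $\{\fF_n\}$.
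Let $\pp_n$ be the conditional law of $W_{n+1}$ given $\fF_n$, and write $\pp f\doteq\int f\,d\pp$.
The noise is \emph{controlled} in the sense that
\[
\pp_n\in\fP(z_n,W_n)\quad\text{a.s.},
\]
where each $\fP(z,w)$ is a given nonempty set of probability measures on $\fW$.
We impose no regularity on the map $\fP$, and the choice within $\fP(z_n,W_n)$ may depend on the entire history.

The classical case is $\fP(z,w)=\{P_z(w,\cdot)\}$, where the kernel $P_z$ has a unique stationary law $d_z$.
The \emph{mean ODEs} are then built from $h(z)\doteq\int H(z,\cdot)\,dd_z$ and $g(z)\doteq\int G(z,\cdot)\,dd_z$.
In a single timescale, the \emph{ODE criterion} asks that the origin be globally asymptotically stable for $\dot x=\lim_{c\to\infty}h(cx)/c$.

We write $F\doteq(H,G)$, $F_c(z,w)\doteq F(cz,w)/c$ and $\eta_n\doteq\beta_n/\alpha_n$.
The fast and slow clocks are $t_n\doteq\sum_{i<n}\alpha_i$ and $\tau_n\doteq\sum_{i<n}\beta_i$.
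The letter $C$ denotes constants that may change from line to line.

\section{Main Results}

This section states the assumptions and the four general theorems.
Section~\ref{sec:fail} constructs the counterexample.
Sections~\ref{sec:stab} and~\ref{sec:conv} prove stability and convergence, and Section~\ref{sec:rl} turns to RL.
The standard facts we use are stated in Appendix~\ref{app:bg}.

\subsection{Assumptions}

\begin{assumption}[Step Sizes]\label{as:step}
The step sizes are deterministic and positive, $\alpha_n$ is nonincreasing, $\sum\alpha_n=\sum\beta_n=\infty$, and $\sum\alpha_n^q<\infty$ for some $q\in(1,2]$. Moreover, $\eta_n\to0$ and $\eta_{n+1}/\eta_n=1+o(\alpha_n)$.
\end{assumption}

For example, one may take $\alpha_n=(n+1)^{-\gamma_\alpha}$ and $\beta_n=(n+1)^{-\gamma_\beta}$ with $1/q<\gamma_\alpha<\gamma_\beta\le1$.

\begin{assumption}[Tightness]\label{as:noise}
There are a continuous $V:\fW\to[1,\infty)$ with compact sublevel sets and constants $\vartheta\in[0,1)$, $b_0<\infty$ such that $\E V(W_0)^q<\infty$ and $\pp V^q\le\vartheta V(w)^q+b_0$ for all $z,w$ and $\pp\in\fP(z,w)$.
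\end{assumption}

For compact $\fW$ this holds with $V\equiv1$.
Put $B\doteq b_0^{1/q}/(1-\vartheta^{1/q})$.
Let $\fC$ be the space of continuous $f$ such that, for every $\epsilon>0$, we have $|f|\le\epsilon V+K$ for some $K$.
It is separable in the norm $\sup|f|/V$.

\begin{assumption}[Growth]\label{as:growth}
$F$ is continuous, $\norm{F(z,w)}\le L(w)(1+\norm z)$ for some $L\in\fC$, and $F_c$ converges to some $F_\infty$ uniformly on compact sets as $c\to\infty$.
\end{assumption}

We now define the objects that replace the mean ODEs.
The index $c=1$ refers to the original scale and $c=\infty$ to the scale at infinity.

\begin{definition}[Occupation Measures]\label{def:occ}
For $f\in\fC$, let
\[
\bar P_1f(z,w)\doteq\limsup_{(z',w')\to(z,w)}\ \sup_{\pp\in\fP(z',w')}\pp f,\qquad
\bar P_\infty f(z,w)\doteq\limsup_{(z',w')\to(z,w),\ c'\to\infty}\ \sup_{\pp\in\fP(c'z',w')}\pp f,
\]
where $(z',w')=(z,w)$ is allowed. For $c\in\{1,\infty\}$, let $\fM_c(z)$ be the set of probability measures $m$ on $\fW$ with
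\[
\int V\,dm\le B\qquad\text{and}\qquad\int f\,dm\le\int\bar P_cf(z,\cdot)\,dm\quad\text{for all }f\in\fC.
\]
\end{definition}

The sets $\fM_c(z)$ are convex and weakly compact. Their graph is closed because $\bar P_cf$ is upper semicontinuous.
For finite $\fW$, the separation theorem gives a simple description: $m\in\fM_c(z)$ if and only if $m$ is stationary for a kernel \emph{each of whose rows} is a mixture of limits of the corresponding rows near $z$.
Different rows may use different mixtures.

\begin{definition}[Fast and Slow Histories]
A \emph{fast $c$-history at $y$} is a locally Lipschitz map $(x,\zeta):(-\infty,0]\to\R^{d_1+d_2}$ with $x$ bounded such that, for almost every $t$,
\[
(\dot x(t),\dot\zeta(t))=\int F_c(x(t),y,w)\,m_t(dw)\quad\text{for some }m_t\in\fM_c(x(t),y).
\]
Thus $\zeta$ accumulates the slow update while $y$ is frozen. Define
\[
\Gamma_c(y)\doteq\bigcap_{T>0}\cconv\Big\{\frac{\zeta(0)-\zeta(-T)}{T}:\ (x,\zeta)\text{ is a fast $c$-history at }y\Big\}.
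\]
A \emph{slow $c$-history} is a bounded, locally Lipschitz $y:(-\infty,0]\to\R^{d_2}$ with $\dot y\in\Gamma_c(y)$ almost everywhere.
\end{definition}

\begin{assumption}[Stability Criterion]\label{as:crit}
\textbf{(S1)} Every fast $\infty$-history at $y=0$ has $x(0)=0$.
\textbf{(S2)} Every slow $\infty$-history has $y(0)=0$.
\end{assumption}

\subsection{Results}

\begin{theorem}[Failure of the ODE Criterion]\label{thm:fail}
Let $\sigma\in[0,1)$ and $\gamma_\alpha\in(1/2,1]$. There are a four-point space $\fW$, kernels $\{P_x\}_{x\in\R^2}$, and an update $H(x,w)$ linear in $x$ such that:
\begin{enumerate}
\item[(i)] $P_x$ is real analytic in $x$, $\norm{\nabla_xP_x(w,w')}\le(1+\norm x^2)^{-\sigma/2}$, and all entries of $P_x^2$ are at least $1/16$;
\item[(ii)] the mean ODE is $\dot x=-\Lambda x$ for a fixed positive diagonal matrix $\Lambda$;
\item[(iii)] for $\alpha_n=(n+n_0)^{-\gamma_\alpha}$ with any large $n_0$ and $x_0=(1,0)$, we have $\liminf_ne^{-t_n}\norm{x_n}>0$ with positive probability.
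\end{enumerate}
\end{theorem}

The case $\sigma=0$ is a softmax kernel. The theorem shows that the exponent $\sigma=1$ of \citet{borkar2025ode} cannot be lowered.

\begin{theorem}[Stability]\label{thm:stab}
Under Assumptions~\ref{as:step}--\ref{as:growth} and~\ref{as:crit}, $\sup_n\norm{z_n}<\infty$ a.s.
\end{theorem}

\begin{theorem}[Convergence]\label{thm:conv}
Under the same assumptions, the following holds a.s. For every limit point $(x^\circ,y^\circ)$ of $\{z_n\}$, there are a slow $1$-history with $y(0)=y^\circ$ and a fast $1$-history at $y^\circ$ with $x(0)=x^\circ$.
\end{theorem}

In particular, $y_n\to y_*$ if the constant $y_*$ is the only slow $1$-history.

\begin{theorem}[Necessity]\label{thm:nec}
Let $\fW$ be finite, $F(z,w)=A(w)z+b(w)$, and $\fP(z,w)=\fP(w)$ be closed, convex and independent of $z$. Call a kernel admissible if its $w$-th row lies in $\fP(w)$ for every $w$, and suppose that some admissible kernel is irreducible. Let Assumption~\ref{as:step} hold with $(\alpha_n+\beta_n)(1+\max_w\norm{A(w)})<1$ for all $n$.
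Suppose that Assumption~\ref{as:crit} fails and let $\epsilon\in(0,1)$. Replace $H$ by $H+\epsilon x$ if (S1) fails, and $G$ by $G+\epsilon y$ otherwise.
Then there is a deterministic sequence of admissible kernels under which $\sup_n\norm{z_n}=\infty$ a.s., for Lebesgue almost every $z_0$.
\end{theorem}

The proof of Theorem~\ref{thm:nec} is in Appendix~\ref{app:nec}.

\section{Failure of the ODE Criterion}\label{sec:fail}

We prove Theorem~\ref{thm:fail}. Let $W_{n+1}=(S_n,S_{n+1})\in\{-1,1\}^2$ and $x=(u,v)$. Put $\kappa\doteq64/(1-\sigma)$ and $\kappa'\doteq2\kappa+4$, and take $n_0$ so large that $\kappa'\alpha_0\le1/2$. The recursion and the kernel are
\begin{gather*}
u_{n+1}=u_n+\alpha_n(\kappa S_n-1)u_n,\qquad
v_{n+1}=v_n+\alpha_n\big((S_{n+1}-S_n)u_n-\kappa'v_n\big),\\
\Pr(S_{n+1}=S_n\mid\fF_n)=\tfrac12+\tfrac14\tanh\psi(x_n),\qquad\psi(x)\doteq v\,(1+\norm x^2)^{-\sigma/2}.
\end{gather*}
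Differentiation gives the gradient bound in (i), and each value of $S_{n+1}$ has conditional probability at least $1/4$.
For frozen $x$ the chain $\{S_n\}$ is symmetric, so its stationary law is uniform. This gives (ii) with $\Lambda=\operatorname{diag}(1,\kappa')$.

\paragraph{The iterate records the state.}
We have $u_n>0$, $\alpha_n/\alpha_{n-1}\ge1-\alpha_n$ and $u_n/u_{n-1}\ge1-2(\kappa+1)\alpha_n$. Hence
\begin{equation}\label{eq:ratio}
(1-\kappa'\alpha_n)\,\alpha_{n-1}u_{n-1}\le(1-\alpha_n)\,\alpha_nu_n.
\end{equation}
We claim that for all $n\ge0$,
\begin{equation}\label{eq:record}
0\le S_{n+1}v_{n+1}\le2\alpha_nu_n,\qquad\text{and}\qquad S_{n+1}v_{n+1}\ge2\alpha_n^2u_n\ \text{ if }S_{n+1}\ne S_n.
\end{equation}
Let $\xi\doteq(1-\kappa'\alpha_n)S_nv_n$. Then $0\le\xi\le2(1-\alpha_n)\alpha_nu_n$, by $v_0=0$ if $n=0$ and by induction and \eqref{eq:ratio} otherwise.
Now $S_{n+1}v_{n+1}$ equals $\xi$ if $S_{n+1}=S_n$ and $2\alpha_nu_n-\xi$ if not. This proves \eqref{eq:record}.
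Consequently $\E[S_{n+1}\mid\fF_n]=\frac12\tanh|\psi(x_n)|\ge0$.

\paragraph{The bias sustains growth.}
Let $\ell_n\doteq\log(\alpha_n^2u_n^{1-\sigma})$ and suppose $\ell_n\ge0$. Then $u_n\ge1$ and $(1+\norm{x_{n+1}}^2)^{1/2}\le2u_n$.
With conditional probability at least $1/4$ we have $S_{n+1}\ne S_n$, and then $|\psi(x_{n+1})|\ge e^{\ell_n}\ge1$ by \eqref{eq:record}. Since $\tanh1>1/2$,
\begin{equation}\label{eq:bias}
\E[S_{n+2}\mid\fF_n]\ge1/16\quad\text{on }\{\ell_n\ge0\}.
\end{equation}
From $\log(\alpha_{n+1}/\alpha_n)\ge-\alpha_n$ and the choice of $\kappa$,
\begin{equation}\label{eq:ell}
\ell_{n+1}-\ell_n\ge\alpha_n(64S_n-3)-(\kappa+1)^2\alpha_n^2.
\end{equation}
The event $\{S_1=\dots=S_N=1\}$ has positive probability, and on it $\ell_N$ is as large as we wish if $N$ is large.
The series $\sum_{n\ge N+2}\alpha_n(S_n-\E[S_n\mid\fF_{n-2}])$ splits by the parity of $n$ into two martingales, each with variance at most $\sum_{n\ge N}\alpha_n^2$.
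By Kolmogorov's inequality, for large $N$ all its partial sums exceed $-1$ with conditional probability at least $1/2$ given $\fF_N$.
When both events occur, \eqref{eq:bias}, \eqref{eq:ell} and induction give $\ell_n\ge t_n-t_N\ge0$ for all $n\ge N$.
As $u_n\ge e^{\ell_n}$, this proves (iii). \qed

\medskip
The example violates (S1). Near the ray $v=0$, every probability of staying in $[1/4,3/4]$ occurs at infinity. Taking $3/4$ in state $1$ and $1/4$ in state $-1$ gives $S$ the stationary mean $1/2$, although every $P_x$ gives it mean $0$.

\section{Stability of the Iterates}\label{sec:stab}

\subsection{Averaging the Noise}

Fix a countable dense subset $\{f_1,f_2,\dots\}$ of $\fC$.

\begin{lemma}\label{lem:noise}
Almost surely, the series $\sum_i\alpha_i(\pp_{i+1}f-f(W_{i+1}))$ converges for each $f\in\{V,f_1,f_2,\dots\}$, and
\begin{equation}\label{eq:tight}
\sum_{i=n}^{n'-1}\alpha_iV(W_{i+1})\le B(t_{n'}-t_n)+o(1)\quad\text{as }n\to\infty,\text{ uniformly in }n'\ge n.
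\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{as:noise} gives $\sup_n\E V(W_n)^q<\infty$. Write the $i$-th term of the series as
\[
\alpha_i\big(\pp_{i+1}f-f(W_{i+2})\big)+\big(\alpha_{i+1}f(W_{i+2})-\alpha_if(W_{i+1})\big)+(\alpha_i-\alpha_{i+1})f(W_{i+2}).
\]
The first terms are martingale differences with summable $q$-th moments, so Theorem~\ref{bg:chow} applies.
The second terms telescope, and $\alpha_iV(W_{i+1})\to0$ because its $q$-th moments are summable.
The third terms are absolutely summable in expectation.
For \eqref{eq:tight}, take $f=V$ and use $\pp_{i+1}V\le\vartheta^{1/q}V(W_{i+1})+b_0^{1/q}$.
\end{proof}

From now on we fix a sample path on which Lemma~\ref{lem:noise} holds.

\begin{definition}[Backward Frame]
A \emph{$c$-frame} consists of indices $n_k\to\infty$ and scales $c_k\ge1$ with $\sup_k\max_{i\le n_k}\norm{z_i}/c_k<\infty$, where $c_k\equiv1$ if $c=1$ and $c_k\to\infty$ if $c=\infty$.
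\end{definition}

\subsection{Looking Backward in the Fast Timescale}

Given a frame, let $(x^k,y^k,\zeta^k)$ be the piecewise linear function whose value at time $t_i-t_{n_k}$, for $i\le n_k$, is
\[
\frac1{c_k}\Big(x_i,\ y_i,\ -\sum_{j=i}^{n_k-1}\alpha_jG(z_j,W_{j+1})\Big).
\]

\begin{lemma}\label{lem:fast}
Along a subsequence of any $c$-frame, $(x^k,y^k,\zeta^k)$ converges locally uniformly on $(-\infty,0]$ to $(x,y,\zeta)$, where $y$ is constant and $(x,\zeta)$ is a fast $c$-history at $y$.
\end{lemma}

\begin{proof}
For $i\le n_k$ we have $\norm{F(z_i,W_{i+1})}/c_k\le CL(W_{i+1})\le CV(W_{i+1})$.
By \eqref{eq:tight}, the increment over any $[t,t']$ in a fixed compact interval is at most $C(t'-t)+o(1)$.
The Arzel\`a--Ascoli theorem gives a Lipschitz limit along a subsequence.
Here $x$ is bounded by the definition of a frame, and $y$ is constant because $\eta_n\to0$.

Let $t<0$ be a point of differentiability and put $z\doteq(x(t),y)$. Consider the windows
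\[
I_j\doteq\{i:\ t\le t_i-t_{n_{k_j}}<t+1/j\}.
\]
Choose $k_j\to\infty$ so fast that the following are $o(1/j)$: the step sizes in $I_j$, the distance between the $k_j$-th interpolation and the limit near $t$, the error in \eqref{eq:tight}, and the sums over $I_j$ of the series of Lemma~\ref{lem:noise} for $f_1,\dots,f_j$.
Let $i_j$ be a random index in $I_j$ with probabilities proportional to $\alpha_i$, and write $\hat\E$ for the expectation over it.
Then $z_{i_j}/c_{k_j}$ and $z_{i_j+1}/c_{k_j}$ tend to $z$, and
\begin{gather*}
\limsup_j\hat\E V(W_{i_j+1})\le B,\qquad
\hat\E\big[\pp_{i_j+1}f_l-f_l(W_{i_j+1})\big]\to0\ \text{ for each }l,\\
\hat\E F(z_{i_j},W_{i_j+1})/c_{k_j}\to(\dot x(t),\dot\zeta(t)).
\end{gather*}
The laws of $W_{i_j+1}$ are tight. Along a subsequence they converge to some $m$ with $\int V\,dm\le B$.
By Skorokhod's representation we may assume $W_{i_j+1}\to W\sim m$ almost surely.
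For every $\epsilon>0$, the integrands in the last two limits are bounded by $\epsilon V(W_{i_j+1})+K_\epsilon$, so they are uniformly integrable.
Hence $(\dot x(t),\dot\zeta(t))=\int F_c(z,\cdot)\,dm$.
By definition, $\limsup_j\pp_{i_j+1}f_l\le\bar P_cf_l(z,W)$, so Fatou's lemma gives $\int f_l\,dm\le\int\bar P_cf_l(z,\cdot)\,dm$.
Both sides are continuous in the norm of $\fC$. Therefore $m\in\fM_c(z)$.
\end{proof}

\subsection{Looking Backward in the Slow Timescale}

Let $\hat y^k$ be the piecewise linear function with value $y_i/c_k$ at time $\tau_i-\tau_{n_k}$, for $i\le n_k$.

\begin{lemma}\label{lem:slow}
Along a subsequence of any $c$-frame, $\hat y^k$ converges locally uniformly on $(-\infty,0]$ to a slow $c$-history.
\end{lemma}

\begin{proof}
Fix $T>0$. Cut the indices into consecutive blocks $[n,n')$, where $n'$ is the first index with $t_{n'}\ge t_n+T$.
By Assumption~\ref{as:step}, $\eta_i/\eta_n\to1$ uniformly within a block as $n\to\infty$. With \eqref{eq:tight}, this gives, for $n'\le n_k$,
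\begin{equation}\label{eq:block}
\frac{y_{n'}-y_n}{c_k(\tau_{n'}-\tau_n)}=\frac1{Tc_k}\sum_{i=n}^{n'-1}\alpha_iG(z_i,W_{i+1})+o(1).
\end{equation}
The right side is bounded. The slow length of a block tends to $0$, and so does the oscillation of $y_i/c_k$ within it.
So $\hat y^k$ converges along a subsequence to a bounded Lipschitz function $y$.

Let $t<0$ be a point of differentiability, and let $T$ be arbitrary.
Choosing $k_j\to\infty$ fast enough, we can write $\dot y(t)$ as the limit of difference quotients of $\hat y^{k_j}$ over windows that shrink to $t$ and consist of whole blocks.
Each such quotient is a convex combination of block quotients \eqref{eq:block}.
Pick any one block from each window. The right endpoints of these blocks and the scales $c_{k_j}$ form a $c$-frame, along which the rescaled slow iterate tends to $y(t)$.
By Lemma~\ref{lem:fast}, every limit point of the chosen block quotients equals $(\zeta(0)-\zeta(-T))/T$ for a fast $c$-history at $y(t)$.
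As the blocks were arbitrary, the block quotients approach the set of such vectors uniformly.
Thus $\dot y(t)$ lies in its closed convex hull. Since $T$ is arbitrary, $\dot y(t)\in\Gamma_c(y(t))$.
\end{proof}

\subsection{Completing the Proof}

Suppose that $\sup_n\norm{z_n}=\infty$. Then there are record times $n_k$ with
\[
c_k\doteq\norm{z_{n_k}}=\max_{i\le n_k}\norm{z_i}\to\infty.
\]
These form an $\infty$-frame. Along a subsequence, $z_{n_k}/c_k$ tends to a unit vector $(x^\circ,y^\circ)$.
Lemma~\ref{lem:slow} gives a slow $\infty$-history ending at $y^\circ$, so $y^\circ=0$ by (S2).
Lemma~\ref{lem:fast} then gives a fast $\infty$-history at $0$ ending at $x^\circ$, so $x^\circ=0$ by (S1).
This contradiction proves Theorem~\ref{thm:stab}. \qed

\section{Convergence of the Iterates}\label{sec:conv}

Suppose $z_{n_k}\to(x^\circ,y^\circ)$. By Theorem~\ref{thm:stab}, the indices $n_k$ form a $1$-frame. Lemmas~\ref{lem:fast} and~\ref{lem:slow} supply the two histories required by Theorem~\ref{thm:conv}. \qed

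\begin{remark}[When the ODEs Suffice]
Consider the classical case, with $P_z(w,\cdot)$ weakly continuous in $(z,w)$.
Suppose that $P_{cz'}(w',\cdot)\to P^\infty_z(w,\cdot)$ as $c\to\infty$ and $(z',w')\to(z,w)$, for every $z\ne0$, and that all these kernels have unique stationary laws.
Applying Definition~\ref{def:occ} to $\pm f$ shows that $\fM_1(z)$, and $\fM_\infty(z)$ for $z\ne0$, contain only the stationary law. Also $F_\infty(0,\cdot)=0$.
Fast histories therefore solve the fast ODE.
If an equilibrium attracts bounded sets uniformly, it is the only bounded solution on $(-\infty,0]$.
So the usual hypotheses on the fast and slow ODEs, at both scales, imply stability and convergence.
This extends the conclusion of \citet{mahadevan2026} to such kernels.
Our regularity conditions do not contain theirs: we use a drift condition, continuity in $w$ and a slowly varying $\eta_n$, while they use Lipschitz updates and a law of large numbers with a rate.
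\end{remark}

\section{Applications in Reinforcement Learning}\label{sec:rl}

We consider a Markov decision process (MDP) with transition probabilities $p(s'|s,a)$ and bounded rewards of mean $r(s,a)$. The agent follows a single trajectory $S_0,A_0,R_1,S_1,\dots$

\begin{assumption}\label{as:mdp}
The MDP is finite and communicating, that is, any state can be reached from any other under some policy. The action $A_n$ is drawn from an $\fF_n$-measurable distribution $\mu_n$ with $\mu_n(a)\ge\mu_{\min}>0$ for all $a$.
\end{assumption}

In both applications $W_{n+1}$ contains $(S_n,A_n,R_{n+1},S_{n+1})$. We identify occupation measures by the following rule, which is Definition~\ref{def:occ} applied to $-f$. For $f,f^\circ\in\fC$ and $m\in\fM_c(z)$,
\begin{equation}\label{eq:test}
\pp f\ge f^\circ(w)\ \text{ for all }z',w\text{ and }\pp\in\fP(z',w)\quad\Longrightarrow\quad\int f\,dm\ge\int f^\circ dm.
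\end{equation}
In particular, a function whose conditional mean is always zero integrates to zero.

\begin{lemma}[Coverage]\label{lem:cover}
There is $\omega_{\min}>0$ such that $m(s,a)\ge\omega_{\min}$ for all $s,a$ and all $m\in\fM_c(z)$.
\end{lemma}

\begin{proof}
By \eqref{eq:test}, $m(s,a,s')=m(s,a)p(s'|s,a)$, and $m(s',a')$ is at least $\mu_{\min}$ times the mass of transitions ending in $s'$.
So $m(s',a')\ge\mu_{\min}\,p(s'|s,a)\,m(s,a)$. Start from the heaviest pair and use communication.
\end{proof}

\subsection{Off-Policy Control with Function Approximation}

GQ($\lambda$) \citep{maei2010gq} is the action-value form of TDC($\lambda$), the algorithm analyzed by \citet{mahadevan2026}.
Let the features $\phi(s,a)$ span $\R^d$, let $\gamma\in[0,1)$ and $\lambda\in[0,1]$, and write $\phi_n\doteq\phi(S_n,A_n)$.
We let both policies change.
The behavior $\mu_n$ is chosen from an arbitrary set determined by $(\theta_n,S_n)$.
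After $S_{n+1}$ is observed, a target distribution $\pi_{n+1}$ over actions is chosen from an arbitrary set determined by $(\theta_n,S_{n+1})$.
Greedy targets give Greedy-GQ($\lambda$).

\begin{definition}[GQ($\lambda$)]
With $\rho_n\doteq\pi_n(A_n)/\mu_n(A_n)$ and $\bar\phi_{n+1}\doteq\sum_a\pi_{n+1}(a)\phi(S_{n+1},a)$,
\begin{align*}
e_n&=\phi_n+\gamma\lambda\rho_ne_{n-1},&\delta_n&=R_{n+1}+\gamma\bar\phi_{n+1}^\top\theta_n-\phi_n^\top\theta_n,\\
\nu_{n+1}&=\nu_n+\alpha_n(\delta_ne_n-\phi_n\phi_n^\top\nu_n),&\theta_{n+1}&=\theta_n+\beta_n\big(\delta_ne_n-\gamma(1-\lambda)\bar\phi_{n+1}e_n^\top\nu_n\big).
\end{align*}
\end{definition}

This is \eqref{eq:sa} with $(x,y)=(\nu,\theta)$ and $W_{n+1}=(S_n,A_n,e_n,R_{n+1},S_{n+1},\pi_{n+1})$.
The occupation measures depend only on $\theta$. Write $A_m\doteq\int e(\gamma\bar\phi-\phi)^\top dm$.

\begin{theorem}\label{thm:gq}
Let Assumptions~\ref{as:step} and~\ref{as:mdp} hold with $\gamma\lambda<\mu_{\min}^{1-1/q}$. Suppose that $A_m\theta\ne0$ for all $\theta\ne0$ and $m\in\fM_\infty(\theta)$. Then GQ($\lambda$) is stable.
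If moreover the target policy is fixed, its action values equal $\phi^\top\theta_*$, and the set of allowed behaviors does not depend on $\theta$, then $(\nu_n,\theta_n)\to(0,\theta_*)$ a.s.
\end{theorem}

The proof is in Appendix~\ref{app:gq}.
The inequality always holds for $q$ close to $1$.
The condition on $A_m$ says that the reward-free projected Bellman equation has only the zero solution. For fixed policies it is the usual invertibility of $A$.

\subsection{Average-Reward Control}

Let $J_*$ be the optimal average reward and $(\fT Q)(s,a)\doteq r(s,a)+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a')$.
The equation $\fT Q=Q+J_*\one$ has a solution \citep{puterman1994}, which need not be unique up to constants.

\begin{definition}[R-Learning and Differential Q-Learning]
Only the entry $(S_n,A_n)$ of $Q_n$ changes at time $n$, and
\begin{gather*}
\delta_n=R_{n+1}-J_n+\max_aQ_n(S_{n+1},a)-Q_n(S_n,A_n),\\
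Q_{n+1}(S_n,A_n)=Q_n(S_n,A_n)+\alpha_n\delta_n,\qquad J_{n+1}=J_n+\beta_n\chi_n\delta_n.
\end{gather*}
R-learning \citep{schwartz1993,singh1994} sets $\chi_n=1$ if $A_n$ maximizes $Q_n(S_n,\cdot)$ and $\chi_n=0$ otherwise. Differential Q-learning \citep{wan2021} sets $\chi_n=1$.
\end{definition}

\begin{theorem}\label{thm:rl}
Let Assumption~\ref{as:mdp} hold. There is $\eta_*>0$, depending only on the MDP and $\mu_{\min}$, with the following property.
Suppose that Assumption~\ref{as:step} holds, or that its conditions on $\alpha_n$ hold and $\beta_n=\eta\alpha_n$ with $0<\eta\le\eta_*$.
Then for both algorithms, almost surely,
\[
J_n\to J_*,\qquad\fT Q_n-Q_n\to J_*\one,
\]
and for all large $n$ every deterministic policy that is greedy for $Q_n$ has average reward $J_*$ from every state.
\end{theorem}

The proof is in Appendix~\ref{app:rl}.
Earlier stability criteria do not apply here, because the kernel and $\chi_n$ are discontinuous in $Q_n$ and the fast dynamics have no equilibrium when $J\ne J_*$.

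The pseudocode in \citet[Section~6.7]{sutton1998} lists the greediness test after the update of $Q$. Read literally, it updates $J_n$ when $A_n$ maximizes $Q_{n+1}(S_n,\cdot)$, by the increment
$\beta_n(R_{n+1}-J_n+\max_aQ_{n+1}(S_{n+1},a)-\max_aQ_{n+1}(S_n,a))$.
Away from ties, the two versions have the same mean ODE. They do not have the same limit.

\begin{theorem}\label{thm:post}
Consider an MDP with one state and $k\ge5000$ actions, each with rewards uniform on $[-1,1]$, so that $J_*=0$.
Run the literal version from $Q_0=0$ and $J_0=0$ with $0.1$-greedy exploration, $\alpha_n=(n+1)^{-\gamma_\alpha}$ and $\beta_n=(n+1)^{-\gamma_\beta}$, where $1/2<\gamma_\alpha<\gamma_\beta\le1$.
Then $\liminf_nJ_n\ge0.4$ with positive probability.
\end{theorem}

The proof is in Appendix~\ref{app:post}. As in Theorem~\ref{thm:fail}, the cause is a correlation between the iterate and the noise at the scale of a single step.

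\section{Related Work}

\citet{mahadevan2026} is the starting point of this work. They bound the fast iterate by the running maximum of the slow one, and our rescaling at record times develops this use of running maxima.
Occupation measures for controlled noise are due to \citet{borkar2006}. They were brought to two timescales by \citet{karmakar2018} and \citet{yaji2020}, always for iterates assumed to be bounded.
Differential inclusions for SA are developed in \citet{benaim2005}, and \citet{perkins2012} use them to model varying visit frequencies.
Averaging over fast dynamics that do not equilibrate comes from singular perturbation theory \citep{gaitsgory1992,artstein1996} and was applied to bounded SA by \citet{borkar2025gen}.
\citet{chitour2023} study a deterministic counterpart of Theorem~\ref{thm:nec}.
Deriving an a priori bound by rescaling at a maximum is a standard device for partial differential equations \citep{gidas1981}.
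Recent finite-time analyses of two-timescale SA with controlled noise rely on projections \citep{singh2026,panda2026}, and \citet{meyn2024} introduces a tamed softmax policy to make the ODE method applicable to Q-learning.

\citet{maei2010greedy} analyze Greedy-GQ for a fixed behavior policy, assuming bounded iterates.
The lack of a convergence proof for R-learning is noted by \citet{mahadevan1996} and again by \citet{wan2021}, and we know of no later proof.
Convergence is known for RVI Q-learning \citep{abounadi2001} and Differential Q-learning \citep{wan2021,wan2024}.
These results index the step size of each state-action pair by its visit count, so that all pairs move at the same asymptotic speed.
The two-timescale algorithm of \citet{abounadi2001} uses a projection and a state that is recurrent under all policies.
\citet{blaser2026} remove the visit counts for policy evaluation, under additional conditions in the off-policy case.
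When all speeds are equal, convergence of the flow in Lemma~\ref{lem:contract} is due to \citet{borkar1997analog}.

\section{Conclusion}

When the iterates steer the noise, the mean ODE does not determine stability.
Convexifying the kernel row by row gives a criterion that is valid in two timescales, and it yields the convergence of R-learning and of Differential Q-learning with ordinary step sizes.
Several questions remain.
We prove necessity only for linear updates under unrestricted control, and for one specific kernel the criterion may be conservative.
For Greedy-GQ($\lambda$) with changing targets we prove stability but not convergence.
Our RL results need exploration that does not vanish, and we give no rates.

\appendix

\section{Mathematical Background}\label{app:bg}

\begin{theorem}[\citealp{chow1965}]\label{bg:chow}
A martingale converges a.s.\ if its increments have summable $q$-th absolute moments for some $q\in[1,2]$.
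\end{theorem}

\begin{theorem}[\citealp{berger1992}]\label{bg:bw}
Let $\Sigma$ be a bounded set of square matrices. If the largest norm of a product of $k$ of its elements grows exponentially in $k$, then some finite product has spectral radius greater than $1$.
\end{theorem}

\begin{theorem}[\citealp{hoffman1952}]\label{bg:hoff}
If an affine map $\Delta$ has a zero in a polyhedron $P$, then the distance from any $Q\in P$ to the zeros of $\Delta$ in $P$ is at most $C\norm{\Delta(Q)}$.
\end{theorem}

\begin{theorem}[Birkhoff, see \citealp{furstenberg1981}]\label{bg:birk}
A continuous self-map of a nonempty compact metric space has a point that is the limit of a subsequence of its own iterates.
\end{theorem}

We also use the lemma of \citet{filippov1962}. If $f$ is continuous, $U$ is compact, and $\dot x(t)\in f(x(t),U)$ almost everywhere, then $\dot x(t)=f(x(t),u(t))$ for a measurable $u(t)\in U$.

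\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

\begin{lemma}\label{lem:unstable}
Let $\fA$ be a bounded set of matrices. If $\dot u\in\cconv(\fA)u$ has a bounded solution on $(-\infty,0]$ with $u(0)\ne0$, then some finite product of matrices $e^{t(A+\epsilon I)}$, with $A\in\fA$ and $t>0$, has spectral radius greater than $1$.
\end{lemma}

\begin{proof}
Write $\dot u=A(t)u$ with $A(t)$ measurable. The propagators over $[-k,0]$ have norms bounded away from $0$, and adding $\epsilon I$ multiplies them by $e^{\epsilon k}$.
Theorem~\ref{bg:bw}, applied to the unit-time propagators, gives a propagator of the perturbed system with spectral radius greater than $1$.
Piecewise constant controls in $\fA$ are weak-$*$ dense among measurable controls in $\cconv(\fA)$, and propagators and spectral radii are continuous under this approximation.
\end{proof}

\begin{lemma}\label{lem:cone}
If invertible matrices $M_j$ converge to a matrix $M$ of spectral radius greater than $1$, then $\norm{M_j\cdots M_1}\to\infty$.
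\end{lemma}

\begin{proof}
Split $u=u_++u_-$ according to the eigenvalues of $M$ of maximal modulus and the rest.
In suitable norms, $\norm{Mu_+}\ge\lambda_1\norm{u_+}$ and $\norm{Mu_-}\le\lambda_2\norm{u_-}$ with $\lambda_1>\lambda_2>1$.
For large $j$, $M_j$ preserves the cone $\norm{u_+}\ge\norm{u_-}$ and multiplies $\norm{u_+}$ on it by at least $\lambda_2$.
The earlier factors are invertible, so they map some vector to a nonzero point of the cone.
\end{proof}

The one-step matrices of the perturbed recursion are invertible.
We will choose the kernels so that their products over consecutive stretches of time converge a.s.\ to a matrix of spectral radius greater than $1$.
By Lemma~\ref{lem:cone}, the initial points with bounded orbits then lie a.s.\ in a proper affine subspace, and Fubini's theorem finishes the proof.

\paragraph{Programs.}
Here $\fM\doteq\fM_\infty(z)$ is the set of stationary laws of admissible kernels.
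Those of irreducible admissible kernels are dense in $\fM$: mix the stationary law of $(W_n,W_{n+1})$ with that of an irreducible admissible kernel and use the convexity of $\fP(w)$.
A \emph{program} is a finite list of irreducible admissible kernels, each with a duration in fast time. Let $T$ be the total duration.
Driving the fast dynamics with the corresponding stationary laws defines matrices through
\[
x(T)=\Phi x(0)+\Psi y,\qquad(\zeta(T)-\zeta(0))/T=B_1x(0)+B_2y.
\]
While one kernel is in use, the proof of Lemma~\ref{lem:fast} shows that the only limiting occupation measure is its stationary law. Solutions of a linear ODE are unique. So, almost surely, a run of the program starting at a late time maps
\begin{equation}\label{eq:run}
x\mapsto\Phi x+\Psi y+o(1)\norm z,\qquad y\mapsto y+\bar\eta\,\big(B_1x+B_2y+o(1)\norm z\big),
\end{equation}
where $\bar\eta=o(1)$ is the slow length of the run.

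\paragraph{If (S1) fails.}
Lemma~\ref{lem:unstable} gives a program for which the matrix $\Phi$ of the perturbed recursion has spectral radius greater than $1$. Repeat it forever. By \eqref{eq:run}, the products over runs converge to $\left(\begin{smallmatrix}\Phi&\Psi\\0&I\end{smallmatrix}\right)$, as required.

\paragraph{If (S1) holds and (S2) fails.}
The fast dynamics at $y=0$ are uniformly exponentially stable.
Otherwise, for each $k$ there is a solution with $\norm{x(0)}=1\le2\norm{x(k)}$.
Let $T_k$ maximize $e^{t/\sqrt k}\norm{x(t)}$ on $[0,k]$. Solutions grow at most exponentially, so $T_k\to\infty$.
For $t\le0$, the norm of $x(T_k+t)/\norm{x(T_k)}$ is at most $e^{|t|/\sqrt k}$, and a limit of these functions violates (S1).

For a program, put $K\doteq(I-\Phi)^{-1}\Psi$ and $\bar A\doteq B_1K+B_2$, computed for the unperturbed recursion.
Then $\bar Ay$ is the average of $\dot\zeta$ along the periodic solution at $y$. By uniform stability, the set $\fA$ of all such $\bar A$ is bounded.
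Take a fast history at $y$ and repeat its control on $[-T,0]$ periodically. By uniform stability, the average of $\dot\zeta$ along the periodic solution differs from that along the history by $O(\norm y/T)$.
The control can be approximated in $L^1$ by programs. Hence $\Gamma_\infty(y)\subseteq\cconv(\fA)y$.

Since (S2) fails, Lemma~\ref{lem:unstable} gives programs $1,\dots,l$ and durations $s_1,\dots,s_l$ such that $\Theta\doteq e^{s_l(\bar A_l+\epsilon I)}\cdots e^{s_1(\bar A_1+\epsilon I)}$ has spectral radius greater than $1$.
Cycle through these programs forever, repeating the $i$-th until slow time $s_i$ has elapsed.
During such a stage, put $\xi\doteq x-K_iy$. By \eqref{eq:run}, each run maps
\[
\xi\mapsto\Phi_i\xi+o(1)\norm z,\qquad y\mapsto y+\bar\eta\,\big((\bar A_i+\epsilon I)y+B_{1,i}\,\xi+o(1)\norm z\big).
\]
The powers of $\Phi_i$ decay geometrically. If the stage starts at $z^0=(x^0,y^0)$, the discrete Gronwall inequality gives $\norm z\le C\norm{z^0}$ throughout.
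The stage therefore ends with $y=e^{s_i(\bar A_i+\epsilon I)}y^0+o(1)\norm{z^0}$ and $x=K_iy+o(1)\norm{z^0}$.
So the products over cycles converge to $\left(\begin{smallmatrix}0&K_l\Theta\\0&\Theta\end{smallmatrix}\right)$, as required. \qed

\section{Stability of Greedy-GQ with Eligibility Traces}\label{app:gq}

We prove Theorem~\ref{thm:gq}. For $q'>q$ close to $q$,
\[
\E[(\gamma\lambda\rho_n)^{q'}\mid\fF_n]\le(\gamma\lambda)^{q'}\mu_{\min}^{1-q'}<1.
\]
Since $\norm{e_n}\le C+\gamma\lambda\rho_n\norm{e_{n-1}}$, Assumption~\ref{as:noise} holds with $V=1+\norm e^{q'/q}$. Assumption~\ref{as:growth} holds with $L=C(1+\norm e)$.

Let $C_m\doteq\int\phi\phi^\top dm$. By Lemma~\ref{lem:cover}, $C_m\succeq c_0I$ for a constant $c_0>0$.
The conditional mean of $(e_n-\phi_n)\phi_n^\top$ given $\fF_n$ is $\gamma\lambda e_{n-1}\bar\phi_n^\top$.
So \eqref{eq:test} gives $\int e\phi^\top dm-C_m=\gamma\lambda\int e\bar\phi^\top dm$, that is, $\gamma(1-\lambda)\int e\bar\phi^\top dm=A_m+C_m$.
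A fast $\infty$-history at $\theta$ therefore satisfies
\begin{equation}\label{eq:gq}
\dot\nu=A_{m_t}\theta-C_{m_t}\nu,\qquad\dot\zeta=\dot\nu-A_{m_t}^\top\nu.
\end{equation}
As $\nu$ is bounded on $(-\infty,0]$, the first equation gives $\norm{\nu(t)}\le C\norm\theta$. This proves (S1).

By \eqref{eq:gq}, $\theta^\top\dot\zeta=\theta^\top\dot\nu-\nu^\top\dot\nu-\nu^\top C_{m_t}\nu$. The first two terms are exact derivatives, so
\begin{equation}\label{eq:energy}
\theta^\top(\zeta(0)-\zeta(-T))\le C\norm\theta^2-c_0\int_{-T}^0\norm\nu^2dt.
\end{equation}
The map $\fM_\infty$ has a closed graph and is invariant under positive scaling of $\theta$. By compactness, $\norm{A_m\theta}\ge c_1\norm\theta$ for all $m\in\fM_\infty(\theta)$, with $c_1>0$.
Since $\fM_\infty(\theta)$ is convex, some unit vector $u$ satisfies $u^\top A_m\theta\ge c_1\norm\theta$ for all these $m$.
Then $u^\top\dot\nu\ge c_1\norm\theta-C\norm\nu$. For large $T$, the average of $\norm\nu$ over $[-T,0]$ is thus at least a fixed multiple of $\norm\theta$.
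With \eqref{eq:energy}, we get $\theta^\top g\le-c_2\norm\theta^2$ for all $g\in\Gamma_\infty(\theta)$, with $c_2>0$.
A slow history with $\theta(0)\ne0$ would grow exponentially backward in time. This proves (S2), and Theorem~\ref{thm:stab} gives stability.

Under the additional hypotheses, $\fM_1=\fM_\infty$ does not depend on $\theta$, and $\delta_ne_n$ evaluated at $\theta_*$ has conditional mean zero.
So fast $1$-histories satisfy \eqref{eq:gq} with $\theta-\theta_*$ in place of $\theta$. The same argument and Theorem~\ref{thm:conv} show that $(0,\theta_*)$ is the only limit point. \qed

\section{Convergence of R-Learning and Differential Q-Learning}\label{app:rl}

We prove Theorem~\ref{thm:rl}. In this appendix $\norm\cdot$ is the maximum norm and $i$ ranges over state-action pairs.

\subsection{Identifying the Histories}

Adding a constant to $Q_n$ does not change $\delta_n$. We take $x_n$ to be $Q_n$ minus its mean, $y_n=J_n$, and $W_{n+1}=(S_n,A_n,\chi_n,R_{n+1},S_{n+1})$.
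Let $\fP(z,w)$ consist of all laws under which each action and the event $\chi=1$ have probability at least $\mu_{\min}$, and the reward and next state then follow the MDP.
The space $\fW$ is compact, and Assumptions~\ref{as:noise} and~\ref{as:growth} hold.

By \eqref{eq:test} and Lemma~\ref{lem:cover}, a fast $1$-history at $J$ lifts to a solution of
\begin{equation}\label{eq:flow}
\dot Q_i=\omega_i(t)\Delta_i,\qquad\dot\zeta=\sum_i\omega_i'(t)\Delta_i,\qquad\Delta\doteq\fT Q-Q-J\one,
\end{equation}
with measurable $\omega_i\in[\omega_{\min},1]$, $\omega_i'\ge0$ and $\sum_i\omega_i'\in[\mu_{\min},1]$.
For $c=\infty$ we get the same system for the MDP with zero rewards. So one analysis covers both scales.

By shifting $r$ and $J$, assume $J_*=0$. Let $\fQ\ne\emptyset$ be the set of fixed points of $\fT$, and let $\dist(Q)$ be the distance to $\fQ$.
Call a map \emph{topical} if it is monotone and commutes with adding constants. Such maps are nonexpansive, and $\fT$ is topical.
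If $Q,\tilde Q$ solve \eqref{eq:flow} with the same $\omega$ and inputs $J,\tilde J$, then inspecting an extremal coordinate gives
\begin{equation}\label{eq:compare}
\tfrac{d}{dt}\norm{Q-\tilde Q}\le|J-\tilde J|\quad\text{a.e.}
\end{equation}

\subsection{Contraction at the Optimal Average Reward}

\begin{lemma}\label{lem:error}
The set $\fQ$ is bounded modulo constants, and $\dist(Q)\le C\norm{\fT Q-Q}$ for all $Q$.
\end{lemma}

\begin{proof}
Let $\varepsilon\doteq\norm{\fT Q-Q}$ and $v(s)\doteq\max_aQ(s,a)$. For every $a$, $v(s)\ge\sum_{s'}p(s'|s,a)v(s')-\norm r-\varepsilon$.
Following a policy that reaches a maximizer of $v$ in bounded expected time gives $\min v\ge\max v-C(1+\varepsilon)$.
Also $Q(s,a)\ge\min v-\norm r-\varepsilon$. Hence $\max Q-\min Q\le C(1+\varepsilon)$.
This proves the first claim and gives $\dist(Q)\le C(1+\varepsilon)$.
The map $\fT Q-Q$ is affine on each of finitely many polyhedra covering the space.
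On those that contain a zero, apply Theorem~\ref{bg:hoff}. On the others $\varepsilon$ is bounded away from $0$, so $1+\varepsilon\le C\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $g\ge0$ be a Lipschitz vector function with $\dot g_i\le\omega_i(\bar g-g_i)$ a.e., where $\bar g\doteq\max_ig_i$ and $\omega_i\in[0,1]$. Then $\bar g$ is nonincreasing. If each $g_i$ is at most $\bar g(t)/2$ somewhere in $[t,t+T]$, then $\bar g(t+T)\le(1-e^{-T}/2)\bar g(t)$.
\end{lemma}

\begin{proof}
A maximal coordinate has nonpositive derivative. For $u\ge t$, it follows that $\frac d{du}(\bar g(t)-g_i(u))\ge-(\bar g(t)-g_i(u))$. So a gap of $\bar g(t)/2$ is still at least $e^{-T}\bar g(t)/2$ at time $t+T$.
\end{proof}

\begin{lemma}\label{lem:contract}
There is $T_0$ such that every solution of \eqref{eq:flow} with $J=0$ has $\dist(Q(T_0))\le\dist(Q(0))/2$.
\end{lemma}

\begin{proof}
First let $U$ be any topical map with a fixed point, and let $\dot Q_i=\omega_i(U_i(Q)-Q_i)$ on $[0,\infty)$. We claim that $\inf_t\norm{U(Q(t))-Q(t)}=0$.
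By \eqref{eq:compare} the solution is bounded. The closure of its time shifts under locally uniform convergence is compact. It consists of solutions, as one sees by taking weak-$*$ limits of $\omega$.
By Theorem~\ref{bg:birk}, it contains a solution $\tilde Q$ that is recurrent under the unit shift.
Let $L_i\doteq\sup_t\tilde Q_i(t)$, which equals $\limsup_t\tilde Q_i(t)$ by recurrence.
From $\dot{\tilde Q}_i\le\omega_i(U_i(L)-\tilde Q_i)$ we get $L\le U(L)$.
For $g\doteq L-\tilde Q$ we then have $U(\tilde Q)\ge L-\bar g\one$, so $g$ satisfies the hypothesis of Lemma~\ref{lem:max}.
Being nonincreasing and recurrent, $\bar g$ is constant. Each $g_i$ has infimum $0$, so Lemma~\ref{lem:max} forces $\bar g=0$.
Thus $\tilde Q\equiv L$ is a fixed point of $U$, which proves the claim.

If the lemma fails, then for each $k$ there is a solution $Q^k$ with $\dist(Q^k(k))>a_k/2$, where $a_k\doteq\dist(Q^k(0))$. By \eqref{eq:compare}, this bound holds on all of $[0,k]$.
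Let $Q^\circ_k\in\fQ$ be nearest to $Q^k(0)$. The maps $U^k(Q)\doteq(\fT(Q_k^\circ+a_kQ)-Q^\circ_k)/a_k$ are topical and fix $0$.
The functions $(Q^k-Q_k^\circ)/a_k$ solve the corresponding flows and are bounded by $1$. By Lemma~\ref{lem:error}, their residuals are at least $1/(2C)$ on $[0,k]$.
A subsequential limit of the maps and solutions contradicts the claim.
\end{proof}

By \eqref{eq:compare}, for a possibly time-varying input with $|J(t)|\le\bar J$,
\begin{equation}\label{eq:iss}
\dist(Q(t+T_0))\le\tfrac12\dist(Q(t))+T_0\bar J.
\end{equation}
In particular, a solution on $(-\infty,0]$ that is bounded modulo constants has $\dist(Q(t))\le2T_0\bar J$ for all $t$.

\subsection{The Sign of the Residual}

\begin{lemma}\label{lem:sign}
For every $K$ there are $T_1,c_1>0$ with the following property. If $J\ne0$ is constant and $\dist(Q(0))\le K|J|$, then every solution of \eqref{eq:flow} satisfies $\Delta_i(t)/J\le-c_1$ for all $i$ and all $t\ge T_1$.
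\end{lemma}

\begin{proof}
Extend $\omega$ to $[0,\infty)$ if necessary. By \eqref{eq:compare} and \eqref{eq:iss}, $\dist(Q(t))\le K'|J|$ for all $t\ge0$, where $K'\doteq K+3T_0$.
The map $U(Q)\doteq\fT(JQ)/J$ is topical for either sign of $J$. Replacing $Q$ by $Q/J$, we may assume that $\Delta=U(Q)-Q-\one$ and that $Q(t)$ is always within $K'$ of a fixed point of $U$. In particular $\norm\Delta\le2K'+1$.

For any fixed point $Q^\circ$, $\max_i(Q_i-Q_i^\circ)$ decreases at rate at least $\omega_{\min}$. Hence
\[
Q_i(u)\le Q_i(t)+2K'-\omega_{\min}(u-t)\quad\text{for }u\ge t.
\]
Let $T\doteq(2K'+1)/\omega_{\min}$ and define the future maximum $\hat Q_i(t)\doteq\sup_{u\ge t}Q_i(u)$.
It is nonincreasing, it is attained in $[t,t+T]$, and $\hat Q(t+T)\le\hat Q(t)-\one$.
So $g\doteq\hat Q-Q$ lies in $[0,2K']$, and each $g_i$ vanishes somewhere in every interval of length $T$.

We check the hypothesis of Lemma~\ref{lem:max}. Almost everywhere on $\{g_i=0\}$ we have $\dot g_i=0$.
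If $g_i(t)>0$, then $\hat Q_i$ is constant near $t$ and is attained at some $u>t$. We must have $\Delta_i(u)\ge0$, since otherwise $Q_i$ would be larger just before $u$. Therefore
\[
\hat Q_i(t)=Q_i(u)\le U_i(Q(u))-1\le U_i(\hat Q(t))-1\le U_i(Q(t))+\bar g(t)-1.
\]
This says $-\Delta_i\le\bar g-g_i$, so $\dot g_i=-\omega_i\Delta_i\le\omega_i(\bar g-g_i)$.
By Lemma~\ref{lem:max}, $\bar g$ decreases to $0$ at a rate that depends only on $K'$ and $\omega_{\min}$.

Let $\psi\doteq U_i(Q)$ and $\hat\psi\doteq U_i(\hat Q)$. Then $|\psi-\hat\psi|\le\bar g$, and $\hat\psi$ is nonincreasing and drops by at least $1$ over every interval of length $T$.
Since $\dot\Delta_i=\dot\psi-\omega_i\Delta_i$, setting $E(u)\doteq\exp(-\int_u^t\omega_i)$ gives
\[
\Delta_i(t)=E(t/2)\Delta_i(t/2)+\int_{t/2}^tE\,d\hat\psi+\int_{t/2}^tE\,d(\psi-\hat\psi).
\]
For $t\ge2T$, the three terms are at most $(2K'+1)e^{-\omega_{\min}t/2}$, $-e^{-T}$, and $3\bar g(t/2)$. The last bound follows by integration by parts.
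So $\Delta_i(t)\le-e^{-T}/2$ for all $t$ beyond some $T_1$.
\end{proof}

\subsection{Completing the Proof}

Take $T_1,c_1$ from Lemma~\ref{lem:sign} with $K=4T_0$.

\paragraph{Two timescales.}
A fast history at $J$ has $\dist(Q)\le2T_0|J|$. If $J=0$, it lies in $\fQ$.
If $J\ne0$, Lemma~\ref{lem:sign} gives $\Delta_i/J\le-c_1$ at all times. So $Jg\le-\mu_{\min}c_1J^2$ for every $g\in\Gamma_c(J)$, and every slow history has $J(0)=0$.

\paragraph{A constant ratio.}
Treat $(x_n,J_n)$ as a single fast iterate. Its histories solve \eqref{eq:flow} with $\dot J=\eta\dot\zeta$.
Suppose that $\bar J\doteq\sup_{t\le0}|J(t)|>0$. Then $\dist(Q)\le2T_0\bar J$, so $|\dot J|\le\eta C_1\bar J$ with $C_1\doteq4T_0+1$.
Let $t$ be a time with $|J(t)|\ge\bar J/2$. Compare $Q$ with the solution that starts from $Q(t-T_1)$ and has its input frozen at $J(t)$.
By \eqref{eq:compare}, their residuals at time $t$ differ by at most $4\eta C_1T_1^2|J(t)|$.
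If $\eta\le c_1/(8C_1T_1^2)$, Lemma~\ref{lem:sign} gives $\Delta_i(t)/J(t)\le-c_1/2$.
Thus $\frac d{dt}\log|J|\le-\eta\mu_{\min}c_1/2$ almost everywhere on $\{|J|\ge\bar J/2\}$, and $|J|$ is unbounded backward in time.
This is a contradiction, so $J\equiv0$ and $Q\in\fQ$.
Let $\eta_*$ be the smaller of the thresholds for the given rewards and for zero rewards.

\paragraph{Conclusion.}
For zero rewards, $\fQ$ is a cone that is bounded modulo constants, so it consists of the constants.
Hence Assumption~\ref{as:crit} holds in both cases, and $(x_n,J_n)$ is bounded by Theorem~\ref{thm:stab}.
By Theorem~\ref{thm:conv}, every limit point has $J=J_*$ and $\fT Q=Q+J_*\one$.
Finally, a policy that is greedy for $Q$ has average reward at least $J_*-\norm{\fT Q-Q-J_*\one}$ from every state, and there are finitely many deterministic policies. \qed

\section{Proof of Theorem~\ref{thm:post}}\label{app:post}

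With one state, the literal rule is $J_{n+1}=J_n+\beta_n\chi_n(R_{n+1}-J_n)$, where $\chi_n$ indicates that $A_n$ maximizes $Q_{n+1}$. So $|J_n|\le1$.
Let $M_n\doteq\max_aQ_n(a)$ and $X_n\doteq M_n-\frac1k\sum_aQ_n(a)\ge0$.
The \emph{leader} is the greedy action, with ties broken in a fixed way. It is played with probability at least $0.9$.
Call step $n$ a \emph{fall} if the leader is played and $\chi_n=0$. Put $U_n\doteq(M_n-M_{n+1})/\alpha_n\in[0,2]$ at a fall and $U_n\doteq0$ otherwise.

\paragraph{Starting high.}
For every $N$, the following event has positive probability: the leader is played in the first $N$ steps, $R_1\in[0.7,0.8]$, and $|R_{n+1}-J_n|\le0.01/N$ for $1\le n<N$.
On it, $J_N>0.6$ and $X_N\le1$. We condition on this event.
Since $|M_{n+1}-M_n|\le2\alpha_n$ and $\E[\delta_n\mid\fF_n]\ge0.1X_n-1$,
\[
\E[X_{n+1}-X_n\mid\fF_n]\le\alpha_n(3-0.1X_n/k),\qquad|X_{n+1}-X_n|\le\alpha_n(4+X_n).
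\]
For each integer $l$ and large $n$, this gives $\E[X_{n+1}^l\mid\fF_n]\le(1-\alpha_n/C)X_n^l+C\alpha_n$. So the $l$-th moments of $X_n$ are bounded uniformly in large $N$ and $n\ge N$.
Choosing $l$ with $\sum\eta_n^l<\infty$ shows that $\sup_{n\ge N}\eta_nX_n\to0$ in probability as $N\to\infty$.

\paragraph{Three estimates.}
Consider any interval $[n,n')$ with $n\ge N$ on which $J_i\in[0.4,0.6]$.
Write $D\doteq J_{n'}-J_n$, $T\doteq\sum\beta_i$, and $Z\doteq\sum\beta_i\one\{i\text{ is a fall}\}$, with sums over the interval.
Below, $o(1)$ denotes terms that tend to $0$ in probability as $N\to\infty$, uniformly over such intervals.

First, $\alpha_i\chi_i(R_{i+1}-J_i)\ge M_{i+1}-M_i+\alpha_iU_i$.
Indeed, if $\chi_i=1$ then $M_{i+1}=Q_{i+1}(A_i)\le M_i+\alpha_i(R_{i+1}-J_i)$, and if $\chi_i=0$ the right side is nonpositive.
The mean of $Q_i$ decreases by at most $2\alpha_i/k$ per step. Multiplying by the decreasing weights $\eta_i$ and summing by parts gives
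\begin{equation}\label{eq:p1}
D\ge-\eta_nX_n-2T/k+\textstyle\sum\beta_iU_i.
\end{equation}

Second, $\chi_i(R_{i+1}-J_i)\le R_{i+1}-J_i+2\cdot\one\{\text{the leader is not played}\}+2\cdot\one\{i\text{ is a fall}\}$.
Without its last term, the right side has conditional mean at most $-0.2$. Since $\sum\beta_i^2<\infty$, Kolmogorov's inequality gives
\begin{equation}\label{eq:p2}
D\le-0.2T+2Z+o(1).
\end{equation}

Third, after a fall at step $i$ we have $J_{i+1}=J_i$, and the gap between the two largest values is at most $1.6\alpha_i\le1.7\alpha_{i+1}$.
The variable $R_{i+2}-J_{i+1}$ has density $1/2$ on $[-1.4,0.4]$.
So with probability at least $0.9\cdot0.05$, the next step plays the leader and leaves it ahead by an amount in $[0.3\alpha_{i+1},0.4\alpha_{i+1}]$.
With probability at least $0.9\cdot0.4$, the step after that plays it again with a reward below $-0.2$. That step is a fall with $U_{i+2}\ge0.3$.
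Hence $\E[U_{i+2}\mid\fF_{i+1}]\ge0.004$ after a fall at $i$. Applying Kolmogorov's inequality to even and odd $i$ separately gives
\begin{equation}\label{eq:p3}
\textstyle\sum\beta_iU_i\ge0.004Z-o(1).
\end{equation}

\paragraph{No descent.}
Eliminating $Z$ from \eqref{eq:p1}--\eqref{eq:p3} gives $0.998D\ge(0.0004-2/k)T-o(1)\ge-o(1)$.
A passage of $J_n$ from above $0.6$ to below $0.4$ would contain such an interval with $D\le-0.2+o(1)$.
For large $N$, with conditional probability at least $1/2$, no such passage ever occurs. \qed

\end{document}
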